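# Mixing Least-Squares Regressions for Many Losses at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian regression, we show that one estimator can satisfy exact oracle inequalities under many quadratic losses simultaneously, even though the best model changes with the loss and all fits use the same data. Leung and Barron obtained the remainder $4\sigma^2C$ for total squared error, where $C$ is the complexity of a model. We obtain $3.5\sigma^2C$ simultaneously over any countable list of least-squares projections paired with loss matrices that commute with them, where $C$ is now the complexity of the pair. For arbitrary affine estimators and arbitrary normalized loss matrices, the remainder is $14\sigma^2C$. Neither bound depends on the sample size, the model dimensions, or the size of the mean. With larger constants for the other losses, any remainder attainable for total squared error can be preserved to first order. For commuting losses, an explicit exponential mixture satisfies simultaneous bounds on its unbiased risk estimates. Without commutativity, such pointwise bounds are shown to be impossible.**

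***Index Terms*—Aggregation, complexity, least-squares regression, local adaptation, mismatched estimation, oracle inequalities, unbiased risk estimate.**

## I. Introduction

A fitted regression usually serves several purposes. One user needs the whole response vector, another needs it on a subpopulation, and a third needs certain contrasts. The model that best balances bias and variance differs among these users. When their targets overlap, separate fits give conflicting estimates of the same quantities.

Leung and Barron [1] showed that a mixture of least-squares fits nearly matches the best fit in total squared error. Their inequality does not say where the error is incurred, and the mixture may be far from the best fit on half of the sample. In this paper, we strengthen the inequality so that a single estimator nearly matches the best fit for every loss in a prescribed family.

### A. Overview

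We observe $Y\sim\mathcal N(\mu,\sigma^2I)$ in $\mathbb R^n$, with $\sigma^2$ known and $\mu$ arbitrary. Let $P_m$ be the orthogonal projection onto model $m$, and let $r_m=\mathbb E_\mu\|P_mY-\mu\|^2$. Given complexities with $\sum_m e^{-C_m}\le1$, the mixture of [1, Theorem 5 and Corollary 6] satisfies

$$\mathbb E_\mu\|\hat\mu-\mu\|^2\le\min_m\{r_m+4\sigma^2C_m\}.\tag{1}$$

Write $\|x\|_W^2=x^\top Wx$. We consider a finite or countable list of pairs $(g_j,W_j)$. Here $g_j(Y)=A_jY+b_j$ is an affine estimator, and $W_j$ is a symmetric loss matrix normalized so that $0\preceq W_j\preceq I$. The pairs have weights $\pi_j=e^{-C_j}>0$ with $\sum_j\pi_j\le1$. The regret of $\hat\mu$ for pair $j$ is

$$\Delta_j(\mu)=\mathbb E_\mu\|\hat\mu-\mu\|_{W_j}^2-\mathbb E_\mu\|g_j(Y)-\mu\|_{W_j}^2.$$

Our main result, Theorem 5, gives one estimator for which

$$\Delta_j(\mu)\le c\,\sigma^2C_j\qquad\text{for all }j\text{ and all }\mu.\tag{2}$$

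We may take $c=7/2$ when each $g_j$ is an orthogonal projection commuting with its own $W_j$. Different pairs need not commute with one another. This case contains and improves (1). It also covers models fitted and scored on overlapping regions of the design.

With no assumption on the pairs, we may take $c=14$. This covers a global fit scored on a region, or on linear targets $L\mu$ through a multiple of $L^\top L$. For $M$ affine estimators and $K$ losses, it gives

$$\mathbb E_\mu\|\hat\mu-\mu\|_{W_k}^2\le\min_m\mathbb E_\mu\|g_m(Y)-\mu\|_{W_k}^2+14\sigma^2\log(MK),\qquad k=1,\dots,K.\tag{3}$$

Sections II and III prove (2). Section IV shows that the additional guarantees can be had at an arbitrarily small first-order cost in total squared error. These are existence theorems, obtained by a minimax argument. Section V gives an explicit mixture for the commuting case, with larger constants. Section VI shows that scalar model weights cannot give (2), that $\log K$ is necessary in (3), and that the pointwise method of [1] cannot reach the general case. We claim neither optimal constants nor efficient computation.

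### B. Background

The proof of (1) rests on Stein's unbiased risk estimate [2]. Dalalyan and Salmon [3] extended exponential weighting to affine estimators under structural conditions, and Dai *et al.* [4] obtained deviation bounds. Bellec [5] treated affine estimators of operator norm at most one, with remainder $60\sigma^2\log M$ in expectation and a corresponding deviation bound. Peng [6] recently studied their convex and linear aggregation. All of these results concern one loss. To our knowledge, $4$ is the smallest published constant in (1) for general projections.

Control of several losses goes back to Efron and Morris [7] and Brown [8]. Cai and Low [9] studied adaptation on shrinking neighborhoods. In learning theory, guarantees on overlapping groups are obtained from sleeping experts [10], [11], for sequential prediction or random samples [12], [13].

The closest fixed-design result we know is that of Chatterjee and Goswami [14, Theorem 3.1]. Their algorithm allows sub-Gaussian noise and satisfies risk bounds on many regions at once. Its remainder is of order $(\sigma^2\log n+\|\mu\|_\infty^2)$ times the logarithm of the number of experts, plus the regret of a sequential fitting rule. In (2), the benchmark is the exact risk of a full-sample fit, the mean is unrestricted, and the losses need not be diagonal.

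We borrow the averaging of Bayes rules over sample sizes from progressive mixtures [15], [16]. We also use the known relation between relative entropy and mismatched Gaussian estimation [17], [18]. These tools suffice for deterministic candidates. For fitted candidates, using a fraction $t$ of the information multiplies the variance by $1/t$, an error proportional to the model dimension. The work in Section II is to remove that error for every loss.

## II. Risk Assessment Under a Mismatched Prior

By rescaling, we take $\sigma^2=1$ from now on. For a matrix $H$, write $\|H\|_W^2=\operatorname{tr}(H^\top WH)$, so that $\|H\|$ is the Frobenius norm.

Let $\Pi$ and $\Pi^*$ be finitely supported priors for $\mu$. We build estimators from $\Pi$ alone and assess them under $\Pi^*$. In this section, $\mathbb E$ refers to $\Pi^*$. Let $q,q^*$ be the two marginal laws of $Y$, and let $D=D(q^*\|q)$. For an affine competitor $g$ and a loss $0\preceq W\preceq I$, put

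$$\mathcal E(h)=\mathbb E\|h(Y)-\mu\|_W^2-\mathbb E\|g(Y)-\mu\|_W^2.$$

We seek an estimator $h$, independent of $(\Pi^*,g,W)$, with $\mathcal E(h)\le cD$.

### A. An Information Inequality

Represent $Y$ as the endpoint $X_1$ of $X_t=t\mu+\xi_t$, where $\xi$ is standard Brownian motion. Let $\mathcal F_t$ be the filtration of $X$. Given $Y$, the path is a Brownian bridge whose law does not involve $\mu$. Conditioning a path functional on $Y$ therefore produces an estimator.

Let $f_t$ and $f_t^*$ be the posterior means given $\mathcal F_t$ under $\Pi$ and $\Pi^*$. They are smooth bounded functions of $X_t$. Their Jacobians are posterior covariance matrices, hence bounded and positive semidefinite. Put

$$\delta_t=f_t^*-f_t,\qquad \alpha_t^2=\mathbb E\|\delta_t\|^2.$$

We use two standard facts from filtering [19]. Under $\Pi^*$, the innovation $\beta_t=X_t-\int_0^tf_u^*du$ is an $\mathcal F_t$-Brownian motion. Every square-integrable $\mathcal F_t$-measurable variable equals its mean plus an Itô integral against $\beta$ over $[0,t]$.

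*Lemma 1:* We have $\int_0^1\alpha_u^2du=2D$. Moreover, for each $t\in[0,1]$,

$$\int_0^t\mathbb E\big\|\mathbb E[\delta_t\mid\mathcal F_u]\big\|^2du+\int_t^1\alpha_u^2du\le2D.\tag{4}$$

*Proof:* Under $\Pi$, the path up to time $t$ has density $\ell_t=\int\exp(\mu\cdot X_t-t\|\mu\|^2/2)\,d\Pi$ relative to Wiener measure, and $d\ell_t=\ell_tf_t\cdot dX_t$. Define $\ell_t^*$ likewise. Itô's formula gives

$$\log(\ell_t^*/\ell_t)=\int_0^t\delta_u\cdot d\beta_u+\tfrac12\int_0^t\|\delta_u\|^2du.$$

The divergence between the path laws up to time $t$ is thus $D_t=\frac12\int_0^t\alpha_u^2du$. By sufficiency of $Y$, $D_1=D$.

Fix $t$. The process $v_u=\mathbb E[\delta_t\mid\mathcal F_u]$, $u\le t$, is a bounded adapted functional of the path. Under $\Pi$, the exponential of

$$\int_0^tv_u\cdot(dX_u-\mu\,du)-\tfrac12\int_0^t\|v_u\|^2du$$

has mean one. Let $T$ be this expression with $\mu$ replaced by $f_t$. Jensen's inequality, conditionally on $\mathcal F_t$, gives $\mathbb E_\Pi e^T\le1$. The variational inequality for relative entropy then gives $\mathbb ET\le D_t$. Under $\Pi^*$,

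$$\mathbb ET=\int_0^t\mathbb E\big[v_u\cdot\delta_t-\tfrac12\|v_u\|^2\big]du=\tfrac12\int_0^t\mathbb E\|v_u\|^2du.$$

This proves (4). □

One further observation is used in both constructions below. Define the residual martingale

$$N_t=\mathbb E[\mu-g(Y)\mid\mathcal F_t].$$

Suppose that a square-integrable path functional $\zeta$ satisfies $\mathbb E[\zeta\mid Y]=h(Y)-g(Y)$. We have $\mathcal E(h)=\mathbb E\|h-g\|_W^2-2\mathbb E(h-g)^\top WN_1$, and $N_1$ is a function of $Y$. Hence Jensen's inequality gives

$$\mathcal E(h)\le\mathbb E\|\zeta-N_1\|_W^2-\mathbb E\|N_1\|_W^2.\tag{5}$$

If $\zeta$ is $\mathcal F_t$-measurable, $N_1$ may be replaced by $N_t$ in (5).

### B. Least Squares With a Commuting Loss

*Proposition 2:* Let

$$h(Y)=\mathbb E\Big[\int_0^13t^2f_t\,dt\,\Big|\,Y\Big].$$

If $g(Y)=PY$ for an orthogonal projection $P$ commuting with $W$, then $\mathcal E(h)\le\frac72D$.

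*Proof:* The matrices $U=W(I-P)$ and $V=WP$ are positive semidefinite, and

$$\|PY-\mu\|_W^2=\|\mu\|_U^2+\|Y-\mu\|_V^2.$$

Thus $\mathcal E(h)$ is the regret against $0$ under $U$ plus the regret against $Y$ under $V$. Put $\bar\delta=\int_0^13t^2\delta_tdt$. We apply (5) to these two regrets with, respectively,

$$N_t=f_t^*,\qquad\zeta=\int_0^13t^2N_tdt-\bar\delta,$$

$$N_t=tf_t^*-X_t,\qquad\zeta=\int_0^13tN_tdt-\bar\delta.$$

The second choice is valid because $\mathbb E[X_t\mid Y]=tY$.

Write each square-integrable path functional as $z=z[0]+\int_0^1z[r]\,d\beta_r$. Let $\tau$ be Lebesgue measure on $(0,1)$ plus a unit mass at $0$. Then $\mathbb E\|z\|_S^2=\int\mathbb E\|z[r]\|_S^2\,\tau(dr)$ for every $S\succeq0$. Conditioning on $\mathcal F_t$ deletes the components with $r>t$. The representation is a linear isometry, so it commutes with the time integrals above. Consequently,

$$(\zeta-N_1)[r]=k(r)N_1[r]-\bar\delta[r],$$

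where $k(r)=-r^3$ in the first case and $k(r)=(1-3r^2)/2$ in the second.

For $|k|<1$, completing the square gives, in any Hilbert seminorm,

$$\|kx-y\|^2-\|x\|^2\le\frac{\|y\|^2}{1-k^2}.\tag{6}$$

Since $U+V\preceq I$, it follows that

$$\mathcal E(h)\le\int\frac{\mathbb E\|\bar\delta[r]\|^2}{\chi(r)}\,\tau(dr),\qquad\chi(r)=\min\big\{1-r^6,\ \tfrac34(1-r^2)(1+3r^2)\big\}.$$

On the other hand, integrating (4) over $t\in[0,1]$ gives

$$\int\!\!\int_r^1(2t-r)\,\mathbb E\|\delta_t[r]\|^2dt\,\tau(dr)\le2D.$$

By Cauchy–Schwarz applied to $\bar\delta[r]=\int_r^13t^2\delta_t[r]dt$, it now suffices to prove

$$\int_r^1\frac{9t^4}{2t-r}\,dt\le\tfrac74\chi(r).\tag{7}$$

Use $(1-x/2)^{-1}\le1+x/2+x^2/2$ with $x=r/t\in[0,1]$. The left side of (7) is then at most

$$p(r)=\tfrac38(1-r)(3+5r+8r^2+8r^3).$$

Direct expansion gives

$$\tfrac74(1-r^6)-p(r)=\tfrac18(1-r)\big[5-r+(1+r)(14r^4-10r^2)\big],$$

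$$\tfrac{21}{16}(1-r^2)(1+3r^2)-p(r)=\tfrac3{16}(1-r)(1-3r+5r^2+5r^3).$$

The first expression is nonnegative because $14r^4-10r^2\ge-25/14>-2$. The second is nonnegative because $1-3r+5r^2>0$. □

### C. Affine Estimators With an Arbitrary Loss

Without commutativity, the loss does not split into the two parts used above. We instead estimate a matrix slope from the first half of the path, and use it to extrapolate $f_t$ to time one.

For $0<u<1/2$, define

$$v_u=u(1-2u),\qquad S_u=\mathbb E[\nabla f_u\mid X_{1/2}],\qquad G_u=S_u\big(I+(1-u)S_u\big)^{-1}.$$

Given $X_{1/2}$, the vector $X_u$ is $\mathcal N(2uX_{1/2},v_uI)$, so $S_u$ does not depend on $\Pi^*$. The function $24v_u$ is a probability density on $(0,1/2)$. Put

$$G=\int_0^{1/2}24v_uG_u\,du.$$

Since $S_u\succeq0$, the matrix $G$ is symmetric and $0\preceq G\preceq2I$. For $3/4\le t<1$, define

$$Z_t=\frac{X_t-X_{1/2}}{t-1/2},\qquad h_t(Y)=\mathbb E\big[f_t+(1-t)G(Z_t-f_t)\mid Y\big].\tag{8}$$

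*Lemma 3:* Let $g(Y)=AY+b$ with $A$ symmetric and $0\preceq A\preceq I$. Put $\rho_t^2=\mathbb E\|N_t\|_W^2$ and $\gamma^2=\mathbb E\|G-A\|_W^2$. Then

$$\mathcal E(h_t)\le\Big(\alpha_t+\frac{1-t}{\sqrt{t-1/2}}\,\gamma\Big)^2-\rho_t^2,\tag{9}$$

$$\gamma\le\sqrt{12/5}\,\rho_{1/2}+\Big(24\int_0^{1/2}\alpha_u^2du\Big)^{1/2}.\tag{10}$$

Thus the slope is accurate unless the priors are far apart or the competitor has a large predictable residual. In the latter case, the negative term in (9) pays for the error.

*Proof:* Write $\epsilon=1-t$, so that $N_t=(I-\epsilon A)f_t^*-AX_t-b$. Take

$$\zeta=f_t+\epsilon G(Z_t-f_t)-A(X_t+\epsilon Z_t)-b.$$

It is $\mathcal F_t$-measurable. Also $\mathbb E[\zeta\mid Y]=h_t-g$, because $\mathbb E[X_t+\epsilon Z_t\mid Y]=Y$. Rearranging,

$$\zeta-N_t=\epsilon(G-A)(Z_t-f_t^*)-(I-\epsilon G)\delta_t.$$

The matrix $I-\epsilon G$ is a contraction. Moreover,

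$$(G-A)(Z_t-f_t^*)=\mathbb E[(G-A)(Z_t-\mu)\mid\mathcal F_t],$$

where $Z_t-\mu$ is independent of $G$ and is centered with covariance $I/(t-1/2)$. The mean squared $W$-norm of this term is therefore at most $\gamma^2/(t-1/2)$. The triangle inequality and (5) give (9).

For (10), differentiate the formula for $N_u$ with respect to $X_u$ to obtain

$$(G_u-A)\big(I+(1-u)S_u\big)=\mathbb E\big[\nabla N_u-(I-(1-u)A)\nabla\delta_u\mid X_{1/2}\big].$$

Write $X_u=2uX_{1/2}+\sqrt{v_u}\,z$, with $z$ standard normal and independent of $X_{1/2}$. Gaussian integration by parts and Bessel's inequality give

$$\big\|\mathbb E[\nabla\delta_u\mid X_{1/2}]\big\|^2=v_u^{-1}\big\|\mathbb E[\delta_uz^\top\mid X_{1/2}]\big\|^2\le v_u^{-1}\mathbb E[\|\delta_u\|^2\mid X_{1/2}].$$

Both $(I+(1-u)S_u)^{-1}$ and $W^{1/2}(I-(1-u)A)$ are contractions. Hence

$$\big(\mathbb E\|G_u-A\|_W^2\big)^{1/2}\le\big(\mathbb E\|\nabla N_u\|_W^2\big)^{1/2}+\alpha_u/\sqrt{v_u}.\tag{11}$$

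Since $N$ is a martingale, Itô's formula reads $dN_u=\nabla N_u\,d\beta_u$. Therefore $\int_0^{1/2}\mathbb E\|\nabla N_u\|_W^2du\le\rho_{1/2}^2$. Integrate (11) against $24v_u$ and apply Cauchy–Schwarz to each term, using

$$\int_0^{1/2}(24v_u)^2du=\frac{12}5,\qquad\int_0^{1/2}24^2v_u\,du=24.$$

This proves (10). □

*Proposition 4:* The estimator $h=4\int_{3/4}^1h_t\,dt$ satisfies $\mathcal E(h)\le14D$ for every affine $g$ and every $0\preceq W\preceq I$.

*Proof:* Let $\Gamma$ be the covariance matrix of $\Pi^*$. The affine regression of $\mu$ on $Y$ has slope $\Gamma(I+\Gamma)^{-1}$. Its residual is centered and uncorrelated with $Y$, so it has the smallest risk among affine estimators for every $W$. We may therefore assume that $g$ is this regression, and Lemma 3 applies.

Put

$$a=4\int_{3/4}^1\frac{(1-t)^2}{t-1/2}\,dt=\log2-\frac58<0.07,$$

and let $x^2=\int_{3/4}^1\alpha_t^2dt$ and $y^2=\int_0^{1/2}\alpha_t^2dt$. Lemma 1 gives $x^2+y^2\le2D$. The function $\rho_t$ is nondecreasing. Convexity of $\mathcal E$, Minkowski's inequality, and (9)–(10) give

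$$\mathcal E(h)\le\big(2x+\sqrt{24a}\,y+\sqrt{12a/5}\,\rho_{1/2}\big)^2-\rho_{1/2}^2.$$

By (6) and Cauchy–Schwarz, this is at most

$$\frac{4+24a}{1-12a/5}\,2D\le\frac{5.68}{0.832}\,2D\le14D.\qquad\square$$

All estimators constructed in this section grow at most linearly in $Y$, because $f_t$ and $G$ are bounded.

## III. Simultaneous Risk Bounds

We now pass from average risk to risk at every $\mu$. The result takes the form of a Kraft inequality for the regrets.

*Theorem 5:* Let $(g_j,W_j)$ be a finite or countable list of affine estimators and losses $0\preceq W_j\preceq I$. Let $\pi_j=e^{-C_j}>0$ with $\sum_j\pi_j\le1$. There is an estimator $\hat\mu$ such that

$$\sum_j\pi_j\exp\{\Delta_j(\mu)/c\}\le1\qquad\text{for all }\mu\in\mathbb R^n,\tag{12}$$

and hence $\Delta_j(\mu)\le cC_j$ for all $j$, where:

(a) $c=7/2$ if each $g_j(Y)=P_jY$ for an orthogonal projection with $P_jW_j=W_jP_j$;

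(b) $c=14$ in general.

*Proof:* For each $\mu$ and each finitely supported probability vector $\nu$, impose the constraint

$$\sum_j\nu_j\Delta_j(\mu)\le cD(\nu\|\pi),\qquad D(\nu\|\pi)=\sum_j\nu_j\log(\nu_j/\pi_j).\tag{13}$$

By Lemma 10 in the Appendix, it suffices to satisfy each finite convex combination of these constraints with an estimator of at most linear growth.

Consider the combination with weights $\lambda_i$ on $(\mu_i,\nu_i)$. Draw an index $\iota$ from $\lambda$ and set $\mu=\mu_\iota$. Given $\iota$, draw $J\sim\nu_\iota$ and $Y\sim\mathcal N(\mu,I)$ independently. Let $\Pi$ be the law of $\mu$, and let $p_j=\mathbb P(J=j)$. For $p_j>0$, let $\Pi_j$ and $q_j$ be the laws of $\mu$ and $Y$ given $J=j$.

Build $h$ from $\Pi$ using Proposition 2 in case (a) and Proposition 4 in case (b). The same $h$ serves every triple $(\Pi_j,g_j,W_j)$. Therefore

$$\sum_i\lambda_i\sum_j\nu_{ij}\Delta_j(\mu_i)\le c\sum_jp_jD(q_j\|q)=cI(J;Y).$$

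By data processing and $D(p\|\pi)\ge0$,

$$I(J;Y)\le I(J;\iota)=\sum_i\lambda_iD(\nu_i\|\pi)-D(p\|\pi)\le\sum_i\lambda_iD(\nu_i\|\pi).$$

Thus one estimator satisfies all the constraints (13). Take $\nu_j\propto\pi_je^{\Delta_j(\mu)/c}$ on a finite set of indices. Then (13) says that the corresponding partial sum in (12) is at most one. Let the set increase to the whole list. □

*Corollary 6:* For $M$ affine estimators and $K$ normalized losses, one estimator satisfies (3). For $M$ linear models and $K$ subsets $S\subseteq\{1,\dots,n\}$, one estimator satisfies, for each listed $S$ and all $\mu$,

$$\mathbb E_\mu\sum_{i\in S}(\hat\mu_i-\mu_i)^2\le\min_m\big\{\operatorname{dist}^2(\mu_S,m_S)+\dim m_S\big\}+\tfrac72\log(MK),$$

where $\mu_S$ and $m_S$ are the restrictions of $\mu$ and model $m$ to $S$.

*Proof:* Give all pairs equal weight. The first claim is Theorem 5(b). For the second, pair the coordinate projection onto $S$, as the loss, with the projection onto $m_S$ extended by zero. These commute, so Theorem 5(a) applies. □

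For example, taking all intervals gives $K=n(n+1)/2$. One estimator then attains the best local tradeoff of bias and variance on every interval, with leading constant one and an additive $\frac72\log M+7\log n$.

## IV. A Refined Bound

Total squared error may deserve priority over the other losses. The next result applies to any oracle inequality for that loss, whatever procedure attains it.

*Theorem 7:* Let $P_m$ be finitely many projections with $\sum_me^{-C_m}\le1$. Suppose that $R_m\ge0$ and that some estimator $\hat\mu^\circ$ has total risk at most $\min_m\{r_m+R_m\}$ for all $\mu$. Let $(g_j,W_j,C_j)$ be a separate list as in Theorem 5(b). For $0<\eta\le1$, put $L=70/\eta$. Then one estimator satisfies, for all $\mu$ and $j$,

$$\mathbb E_\mu\|\hat\mu-\mu\|^2\le\min_m\{r_m+R_m+\eta(C_m+1)\},\qquad\Delta_j(\mu)\le e^L(C_j+2L).$$

*Proof:* We first work in the setting of Lemma 3. Write $\epsilon=1-t$, and let $h=\int\omega(t)h_t\,dt$, where

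$$\omega(t)=\frac1{L\epsilon}\quad\text{for }e^{-L}/30\le\epsilon\le1/30,$$

and $\omega=0$ elsewhere. This is a probability density bounded by $30e^L/L$.

On its support, (10) gives $\gamma^2\le\frac{24}5\rho_t^2+96D$. Also $(\alpha_t+2\epsilon\gamma)^2\le(1+\epsilon)\alpha_t^2+5\epsilon\gamma^2$. Hence (9) gives

$$\mathcal E(h_t)\le(1+\epsilon)\alpha_t^2-(1-24\epsilon)\rho_t^2+480\epsilon D.\tag{14}$$

Dropping the negative term and averaging yields

$$\mathcal E(h)\le(62e^L/L+16)D\le e^LD.\tag{15}$$

As in Proposition 4, this extends to every affine competitor.

Now let $W=I$ and $g(Y)=PY$ for a projection $P$. Then $N_t=(I-\epsilon P)(f_t^*-PX_t/t)$. Put

$$e_t=\mathbb E\|f_t-\mu\|^2-\mathbb E\|PX_t/t-\mu\|^2=\alpha_t^2-\mathbb E\|f_t^*-PX_t/t\|^2.$$

Then $\rho_t^2\ge(1-2\epsilon)(\alpha_t^2-e_t)$. Thus (14) is at most $(1-26\epsilon)e_t+27\epsilon\alpha_t^2+480\epsilon D$, and averaging gives

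$$\mathcal E(h)\le\int\omega(t)(1-26\epsilon)e_t\,dt+\eta D.\tag{16}$$

We again use Lemma 10. A finite convex combination of the asserted constraints is a joint law for $\mu$ and a label, which is either a model $m$ or a pair $j$. Build $h$ from the marginal prior. Let $p_m,p_j$ be the label probabilities, and let $p_0=\sum_mp_m$. Terms of probability zero are omitted below. Conditioning on an event of probability $p$ changes the law of $Y$ by a divergence of at most $\log(1/p)$.

Let $\mathbb E_0$ and $f_t^0$ refer to the prior conditional on the label being a model. The estimator $t^{-1/2}\hat\mu^\circ(X_t/\sqrt t)$ has risk at most that of $P_mX_t/t$ plus $R_m/t$. The Bayes rule $f_t^0$ is no worse on average. Therefore, with $e_t^{(m)}$ computed conditionally on label $m$,

$$\sum_mp_me_t^{(m)}\le p_0\mathbb E_0\|f_t^0-f_t\|^2+\frac1t\sum_mp_mR_m.$$

Use $0\le1-26\epsilon\le t$, Lemma 1, (15), and (16). The average regret over all labels is at most

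$$\sum_mp_mR_m+\frac{60e^L}Lp_0\log\frac1{p_0}+\eta\sum_mp_m\log\frac1{p_m}+e^L\sum_jp_j\log\frac1{p_j}.$$

By Gibbs' inequality, $\sum_mp_m\log(1/p_m)\le p_0\log(1/p_0)+\sum_mp_mC_m$. Since $60e^L/L+\eta\le e^L$, the average regret is at most

$$\sum_mp_m(R_m+\eta C_m)+e^L\Big[p_0\log\frac1{p_0}+\sum_jp_j\log\frac1{p_j}\Big].$$

Apply Gibbs' inequality to the bracket with weights $e^{-\theta}$ and $(1-e^{-\theta})\pi_j$, where $\theta=\eta e^{-L}$. Since $-\log(1-e^{-\theta})\le\log(2/\theta)\le2L$, the bracket is at most $p_0\theta+\sum_jp_j(C_j+2L)$. This is the required averaged bound. □

*Remark:* By Theorem 5(a), we may take $R_m=\frac72C_m$. If every $C_m\ge\log2$, the choice $\eta=1/5$ retains (1) in full. It adds guarantees for arbitrary losses with a very large but absolute constant.

## V. Unbiased Risk Assessment of an Explicit Mixture

For a smooth estimator $Y+s(Y)$ whose derivatives have polynomial growth, Stein's identity [2] gives the unbiased estimate of $W$-risk

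$$\hat r_W[s]=\operatorname{tr}W+\|s\|_W^2+2\operatorname{tr}(W\nabla s).\tag{17}$$

Theorem 5 of [1] bounds this quantity at every data point when $W=I$. We extend that stronger form to the pairs of our Theorem 5(a), by mixing over a larger class of linear estimators.

Let $\mathcal S$ be the set of symmetric matrices with $0\preceq B\preceq I$. Fix $0\le\kappa\le2/3$, and define

$$\Phi(B)=2\operatorname{tr}B+\kappa\operatorname{tr}(B-B^2),\qquad u_B(y)=\exp\{(\Phi(B)-y^\top By)/4\}.$$

Put $U_j=W_j(I-P_j)$. If $W_j=I$, set

$$\theta_j=1-\kappa/2,\qquad T_jB=\theta_jU_j+(1-\theta_j)(2B-B^2).$$

Otherwise, set

$$\theta_j=\frac{\kappa}{2+5\kappa},\qquad T_jB=B+\theta_j(U_j-BW_jB)-\theta_j^2U_j(I-B)U_j.$$

We verify below that $T_j$ maps $\mathcal S$ into itself. Let $\lambda$ be a finite nonzero measure on $\mathcal S$ such that

$$\sum_j\pi_j\int\psi(T_jB)\,d\lambda\le\int\psi(B)\,d\lambda\qquad\text{for all measurable }\psi\ge0.\tag{18}$$

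If $\sum_j\pi_j<1$, one such measure places mass $\pi_{j_1}\cdots\pi_{j_k}$ at $T_{j_k}\cdots T_{j_1}0$ for each finite sequence of indices, including the empty sequence. Our mixture is

$$\hat\mu=Y+s(Y)=\frac{\int(I-B)Y\,u_B(Y)\,d\lambda}{\int u_B(Y)\,d\lambda}.\tag{19}$$

*Theorem 8:* Let $\hat r_j=\hat r_{W_j}[(P_j-I)Y]$. At every $Y$, the mixture (19) satisfies

$$\sum_j\pi_j\exp\{\theta_j(\hat r_{W_j}[s]-\hat r_j)/4\}\le1.$$

In particular, $\hat r_{W_j}[s]-\hat r_j$ and $\Delta_j(\mu)$ are at most $8C_j/(2-\kappa)$ when $W_j=I$. For $\kappa>0$, they are at most $(20+8/\kappa)C_j$ for the other pairs.

When $\kappa=0$ and all $W_j=I$, the measure with masses $\pi_j$ at $I-P_j$ satisfies (18). We then recover the estimator of [1] and its constant $4$.

*Proof:* Fix $j$ and omit the subscript. We claim that $TB\in\mathcal S$ and that

$$TB-B\preceq\theta(U-BWB),\qquad\Phi(TB)-\Phi(B)\ge2\theta\operatorname{tr}(U-WB).\tag{20}$$

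Suppose first that $W=I$. Then $TB$ is a convex combination of members of $\mathcal S$. The two claims in (20) follow from

$$TB-B-\theta(U-B^2)=(1-2\theta)(B-B^2)\preceq0,$$

$$\Phi(TB)\ge2\operatorname{tr}TB=\Phi(B)+2\theta\operatorname{tr}(U-B).$$

In the other case, put $A=I-B$ and $V=W-U\succeq0$. Membership in $\mathcal S$ follows from

$$TB=(B-\theta BWB)+\theta(U-\theta UAU)\succeq0,$$

$$I-TB=(I-\theta U)A(I-\theta U)+\theta AUA+\theta BVB\succeq0.$$

The first inequality in (20) is immediate. For the second, let $x^2=\operatorname{tr}UA$ and $z^2=\operatorname{tr}VB$. In an eigenbasis of $B$, with eigenvalues $b_i$,

$$\|U-BUB\|^2=\sum_{i,k}(1-b_ib_k)^2U_{ik}^2\le\sum_{i,k}(2-b_i-b_k)U_{ik}^2\le2x^2.$$

A member of $\mathcal S$ has squared norm at most its trace, so $\|UAU\|\le x$ and $\|BVB\|\le z$. Since $\theta\le1/8$,

$$\|TB-B\|^2\le\theta^2\big((\sqrt2+\theta)x+z\big)^2\le4\theta^2(x^2+z^2).$$

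On $[0,1]$, the function $\varphi(b)=2+\kappa-2\kappa b$ satisfies

$$(1+b)\varphi(b)\ge2+\kappa,\qquad b\varphi(b)\le2-\kappa,\qquad\varphi(b)\le2+\kappa.$$

Expanding the quadratic $\Phi$ and using $\theta(2+5\kappa)=\kappa$, we obtain

$$\begin{aligned}\Phi(TB)-\Phi(B)&=\operatorname{tr}[\varphi(B)(TB-B)]-\kappa\|TB-B\|^2\\&\ge\theta\big[(2+\kappa)(1-\theta)x^2-(2-\kappa)z^2\big]-4\kappa\theta^2(x^2+z^2)\\&\ge2\theta(x^2-z^2).\end{aligned}$$

This proves (20).

By (17), the inequalities (20) imply

$$\tfrac\theta4\big(\hat r_W[-BY]-\hat r_j\big)\le\log\frac{u_{TB}(Y)}{u_B(Y)}.\tag{21}$$

Let $w(dB)\propto u_B(Y)\lambda(dB)$. Since $\nabla\log u_B=-BY/2$, differentiating (19) gives

$$\nabla s=-\int B\,dw+\tfrac12\operatorname{Cov}_w(BY).$$

Substitution in (17) yields $\hat r_W[s]=\int\hat r_W[-BY]\,dw$. This is the cancellation of [1, Corollary 2], here for every $W$.

Average (21) under $w$ and apply Jensen's inequality:

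$$\exp\{\theta_j(\hat r_{W_j}[s]-\hat r_j)/4\}\le\frac{\int u_{T_jB}(Y)\,d\lambda}{\int u_B(Y)\,d\lambda}.$$

Summing against $\pi_j$ and using (18) completes the proof. □

## VI. Three Examples

### A. Scalar Model Weights Do Not Suffice

Let $n$ be even. Take the models $\{0\}$ and $\mathbb R^n$, and score each half of the sample separately. Every convex mixture of the two fits has the form $w(Y)Y$ with $0\le w\le1$.

Let $\mu$ vanish on the first half while its norm tends to infinity. If the regret on the second half stays bounded, then $\mathbb E_\mu(1-w)^2\to0$. The risk on the first half then tends to $n/2$, whereas the zero fit has no error there. Every such mixture, including that of [1], therefore has worst-case regret at least $n/2$. Theorem 5(a) gives $\frac72\log4$.

### B. The Number of Losses Must Be Paid For

Keep the same two models, and let $\mathbf e_i$ be the coordinate vectors. Compare with $Y$ under each loss $\mathbf e_i\mathbf e_i^\top$, and with $0$ under the loss $I$. If all $n+1$ regrets are at most $R$ for all $\mu$, then $R\ge(2-o(1))\log n$.

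To see this, we use a testing argument of the kind in [20]. We may assume $R\le2\log n$. At $\mu=0$, some coordinate has $\mathbb P(|\hat\mu_i|>1)\le2(\log n)/n$. Fix $0<\eta<1$ and let $a^2=2(1-\eta)\log n$. By the Neyman–Pearson lemma, this event has probability $o(1)$ at $\mu=a\mathbf e_i$. Hence $1+R\ge(1-o(1))(a-1)^2$, and we let $\eta\to0$. The order $\log K$ in (3) is thus necessary even for two models.

### C. Pointwise Bounds Fail Without Commutativity

*Proposition 9:* Let $n=2k$ with $k\ge2$. There are $n+2$ pairs of projections and normalized losses with the following property. If a continuously differentiable $s$ and a number $R\ge0$ satisfy $\hat r_{W_j}[s]\le\hat r_j+R$ for all $j$ and all $Y$, then $R\ge\sqrt k/8$.

For the same pairs, Theorem 5(b) bounds all the regrets by $14\log(n+2)$.

*Proof:* The first $n$ pairs compare with $Y$ on single coordinates. They require $s_i^2+2\partial_is_i\le R$. This forces $|s_i|\le\sqrt R$, since otherwise the differential inequality makes $s_i$ blow up at a finite distance along the $i$th coordinate.

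Split $\mathbb R^n$ into $k$ coordinate planes. In each plane, put

$$\ell=\frac{1+\sqrt k}2,\qquad H=\operatorname{diag}(\ell,1/2),\qquad a_\pm=\big(\pm k^{-1/2},(1-1/k)^{1/2}\big)^\top.$$

Since $4\ell(\ell-1)=k-1$, we have $a_\pm^\top Ha_\pm=\|Ha_\pm\|^2$. The projection $Q_\pm$ onto the span of $Ha_\pm$ therefore satisfies $Q_\pm a_\pm=Ha_\pm$. The last two pairs are $P_\pm=I-Q_\pm$ and $W_\pm=a_\pm a_\pm^\top$, repeated block-diagonally over the planes, as is $H$. Then $W_\pm Q_\pm=W_\pm H$, so their risk estimates equal $\hat r_{W_\pm}[-HY]$.

Integrate the two pointwise bounds against $Y\sim\mathcal N(0,H^{-1})$. Integration by parts, justified by smooth cutoffs because $s$ is bounded, gives

$$\mathbb E\|s(Y)+HY\|_{W_\pm}^2\le R.$$

The matrix $W_++W_-$ is diagonal, with entry $2/k$ at the first coordinate of each plane. At each such coordinate, $(HY)_i$ has variance $\ell$ while $|s_i|\le\sqrt R$. Hence $R\ge(\sqrt\ell-\sqrt R)_+^2$, which gives $R\ge\ell/4\ge\sqrt k/8$. □

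## Appendix

The following version of the standard minimax argument was used in Theorems 5 and 7.

*Lemma 10:* Consider any family of functionals

$$F_i(h)=\mathbb E_{\mu_i}\|h(Y)-\mu_i\|_{S_i}^2-a_i,\qquad S_i\succeq0,\quad a_i\in\mathbb R.$$

Suppose that the span $E$ of the ranges of all the $S_i$ is already spanned by those with $\mu_i=0$. Suppose also that every finite convex combination of the $F_i$ is nonpositive at some $h$ of at most linear growth. Then some estimator satisfies $F_i(h)\le0$ for all $i$.

In both applications, every loss occurs at $\mu=0$, so the condition on $E$ holds.

*Proof:* Projecting $h$ onto $E$ changes no $F_i$. We work in the Hilbert space of $E$-valued functions that are square-integrable under $\mathcal N(0,I)$.

For $\varepsilon>0$, the set $\{h:F_i(h)\le\varepsilon\}$ is convex. It is closed by Fatou's lemma, since norm convergence gives an almost-everywhere convergent subsequence and the normal laws are equivalent. It is therefore weakly closed. Finitely many constraints at $\mu=0$ have loss matrices whose sum is positive definite on $E$. The intersection of their sets is bounded, hence weakly compact. It remains to show that any finite collection $F_1,\dots,F_N$ can be made at most $\varepsilon$ simultaneously.

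If it cannot, the convex set

$$\{z\in\mathbb R^N:\ z_i\ge F_i(h)\text{ for all }i,\text{ for some }h\text{ of at most linear growth}\}$$

is disjoint from $(-\infty,\varepsilon)^N$. A separating hyperplane then gives a probability vector $\lambda$ with $\sum_i\lambda_iF_i(h)\ge\varepsilon$ for every such $h$. This contradicts the hypothesis. □

## References

[1] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, pp. 3396–3410, 2006.

[2] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[3] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, pp. 2327–2355, 2012.

[4] D. Dai, P. Rigollet, L. Xia, and T. Zhang, "Aggregation of affine estimators," *Electron. J. Statist.*, vol. 8, pp. 302–327, 2014.

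[5] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, vol. 46, pp. 30–59, 2018.

[6] J. Peng, "Optimal rates for aggregation of affine estimators," arXiv:2609.07166, 2026.

[7] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case," *J. Amer. Statist. Assoc.*, vol. 67, pp. 130–139, 1972.

[8] L. D. Brown, "Estimation with incompletely specified loss functions (the case of several location parameters)," *J. Amer. Statist. Assoc.*, vol. 70, pp. 417–427, 1975.

[9] T. T. Cai and M. G. Low, "Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation," *Ann. Statist.*, vol. 33, pp. 184–213, 2005.

[10] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. 29th ACM Symp. Theory of Computing*, 1997, pp. 334–343.

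[11] A. Blum and T. Lykouris, "Advancing subgroup fairness via sleeping experts," arXiv:1909.08375, 2019.

[12] C. Tosh and D. Hsu, "Simple and near-optimal algorithms for hidden stratification and multi-group learning," arXiv:2112.12181, 2021.

[13] H. Sun, E. Chzhen, L. Ganassali, and G. Stoltz, "A general condition for fast rates in multi-group learning," arXiv:2610.26198, 2026.

[14] S. Chatterjee and S. Goswami, "Spatially adaptive online prediction of piecewise regular functions," arXiv:2203.16587, 2022.

[15] A. R. Barron, "Are Bayes rules consistent in information?," in *Open Problems in Communication and Computation*, T. Cover and B. Gopinath, Eds. New York: Springer-Verlag, 1987.

[16] Y. Yang, "Combining different procedures for adaptive regression," *J. Multivariate Anal.*, vol. 74, pp. 135–161, 2000.

[17] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3712–3720, 2010.

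[18] E. I. George, F. Liang, and X. Xu, "Improved minimax predictive densities under Kullback–Leibler loss," *Ann. Statist.*, vol. 34, pp. 78–91, 2006.

[19] M. Fujisaki, G. Kallianpur, and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka J. Math.*, vol. 9, pp. 19–40, 1972.

[20] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, pp. 2524–2535, 1996.
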